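# EXACT GAUSSIAN GRADIENT SIMULATION FOR ZEROTH-ORDER OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized telescoping turns four function values into a vector whose mean is the gradient. We strengthen this from the mean to the whole distribution. Given a bound $B$ on the gradient norm, we use function values alone to generate a vector with law exactly $N(\nabla f(x),\sigma^2I)$. With $\rho=B/\sigma$, the expected number of evaluations is at most $3+2\rho^2+O(\rho^{3/2})$ in every dimension $d$, and the constant 2 is optimal. When $\sigma\ge 13B$, fewer than four evaluations suffice on average. Under a fixed budget, the optimal number is $2\rho\sqrt d-\rho^2$ for $\rho\le\sqrt d$, up to lower-order terms.

## 1 INTRODUCTION

Many simulation models return function values but no derivatives. A first-order method can then be run only with a substitute for the gradient, and its guarantees survive only to the extent that the substitute resembles the oracle they assume.

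Chen (2020, Theorem 2) constructed a substitute with the correct mean from four evaluations of any function with a Lipschitz gradient. Ma and Huang (2025) extended the construction and optimized its parameters. These results control two moments of the error, whose law still depends on the unknown function. Two moments do not determine the stationary distribution of a Langevin chain, the coverage of a confidence region, or the privacy of an algorithm.

We show that the law itself can be prescribed, at the same order of worst-case variance per evaluation. We make three contributions.

- In one dimension, three evaluations give an output with law exactly $N(f'(x),\sigma^2)$ for any $\sigma>0$. Along a random direction, this gives an unbiased gradient estimator whose law depends on $f$ only through $\nabla f(x)$.
- In any dimension, we simulate $N(\nabla f(x),\sigma^2I)$ exactly, at an expected cost that does not depend on $d$ and has the optimal leading constant. The method needs a bound on $\|\nabla f(x)\|$, and we prove that such a bound is indispensable.
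- We determine the optimal cost, up to lower-order terms, when the budget may never be exceeded.

Section 2 reviews related work. Section 3 presents the samplers and the lower bounds, and Section 4 applies them to stochastic programming. The theorems are proved in the appendix.

## 2 LITERATURE REVIEW

Finite differences along random directions are the standard gradient substitute (Ghadimi and Lan 2013; Duchi et al. 2015; Nesterov and Spokoiny 2017). Chen (2020) removed their bias by randomized telescoping, as in Rhee and Glynn (2015).

That paper also states a variance bound whose coefficient of $\|\nabla f(x)\|^2$ is independent of $d$. This part needs correction. For linear $f$, the estimator equals $d\langle\nabla f,u\rangle u$ with $u$ uniform on the sphere, and its variance is $(d-1)\|\nabla f\|^2$. Ma and Huang (2025) prove bounds with this leading term, and theirs are the strongest published results we know for this class of functions. Lower bounds linear in $d$ for zeroth-order nonconvex optimization appear in Xia and Yuan (2026).

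Zeroth-order Langevin methods have been analyzed by bounding the additional error that the gradient substitute causes (Roy et al. 2022). We know of no earlier procedure that reproduces a Gaussian gradient oracle exactly from function values.

Our tools come from exact simulation and unbiased estimation.

- Sampling through increasing lower approximations is related to the series method (Devroye 1986) and to Bernoulli factories (Keane and O'Brien 1994; Nacu and Peres 2005). We use the linear factory of Huber (2016).
- Algorithm 2 uses the classical Poisson mixture for the noncentral chi-square law, and a logistic sign choice like that of the Barker proposal (Livingstone and Zanella 2022).
- Hypergeometric estimators of the exponential of a variance go back to Finney (1941). Obstructions to nonnegative unbiased estimation are studied by Jacob and Thiery (2015).
- Our expected-cost lower bound is a sequential information argument in the tradition of Wolfowitz (1947).

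## 3 FORMULATION

All evaluations within one call use the same random seed, so we treat $f$ as deterministic. Cost is the number of evaluations. Real arithmetic and sampling from known distributions are free. Evaluation points may depend on earlier values unless we say that they are chosen in advance.

We write $\|\cdot\|$ for the Euclidean norm, $Z$ for a standard normal variable or vector, and $\phi$ for its density. A *$p$-coin* shows heads with probability $p$.

**Assumption 1** The gradient of $f:\mathbb R^d\to\mathbb R$ is Lipschitz with a known constant $L>0$.

This is the function class of Chen (2020), although unbiasedness there does not require knowing $L$. We use the assumption only through

$$\left|\frac{f(x+hu)-f(x)}{h}-\langle\nabla f(x),u\rangle\right|\le \frac{Lh\|u\|^2}{2}.\tag{1}$$

Any known modulus of continuity for $\nabla f$ would serve equally well in this section.

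### 3.1 One-Dimensional Gradient Simulation

The idea is to telescope densities. For $n\ge1$, put

$$\delta_n=\frac{2^{-n-2}}{n+3},\qquad h_n=\frac{\sigma\delta_n}{L},\qquad a_n=\frac{f(x+h_n)-f(x)}{\sigma h_n},$$

$$q_n(z)=(1-2^{-n})\,\frac{\phi(z-a_n)\,\mathbf 1\{|z-a_n|\le n+2\}}{P(|Z|\le n+2)}.$$

The mass of $q_n$ grows fast enough to absorb the movement of its center, so $q_1\le q_2\le\cdots$. Each increment is therefore a multiple of a probability density.

---
**Algorithm 1** Exact simulation of $N(f'(x),\sigma^2)$, with an integer parameter $n_0\ge1$

1. Draw $N$ with $P(N=n)=2^{-n}$, $n\ge1$.
2. If $N\le n_0$, draw $z$ from $q_{n_0}/(1-2^{-n_0})$. Otherwise draw $z$ from $2^N(q_N-q_{N-1})$.
3. Return $U=\sigma z$.
---

**Theorem 1** Under Assumption 1 with $d=1$, Algorithm 1 is well defined and $U\sim N(f'(x),\sigma^2)$. It evaluates $f$ at $x$, at one other point, and with probability $2^{-n_0}$ at a third point. All points are chosen in advance.

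**Corollary 1** Under Assumption 1, let $u$ be uniform on the unit sphere and apply Algorithm 1 to $t\mapsto f(x+tu)$ at $t=0$. Then $G=dUu$ has the law of $d(\langle\nabla f(x),u\rangle+\sigma Z)u$. Since $\mathbb E[uu^T]=I/d$,

$$\mathbb E[G]=\nabla f(x),\qquad \mathbb E\|G-\nabla f(x)\|^2=(d-1)\|\nabla f(x)\|^2+d^2\sigma^2.$$

### 3.2 Multi-Dimensional Gradient Simulation

The law of the error in Corollary 1 still depends on the gradient. We now remove that dependence.

**Assumption 2** A number $B\ge\|\nabla f(x)\|$ is known. We write $\rho=B/\sigma$.

An *exact sampler* is a procedure whose output has law $N(\nabla f(x),\sigma^2I)$ for every $f$ satisfying Assumptions 1 and 2.

Fix a small $\eta>0$. A *probe* draws $g\sim N(0,I_d)$ and applies Algorithm 1, with noise level $\eta$, to $t\mapsto f(x+tg)/\sigma$. By Theorem 1, the result is $y=\langle g,\nabla f(x)\rangle/\sigma+\eta\zeta$, with $\zeta$ standard normal and independent of $g$. Equivalently,

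$$y=\langle\bar g,v\rangle,\qquad \bar g=(g,\zeta)\sim N(0,I_{d+1}),\qquad v=(\nabla f(x)/\sigma,\ \eta).\tag{2}$$

Thus a probe is an error-free linear measurement in one more dimension. We never learn $\zeta$, but we only need the first $d$ coordinates of linear combinations of the vectors $\bar g$.

Put $s=\|v\|$ and $r=(\rho^2+\eta^2)^{1/2}$. Then $s$ is unknown and $0<s\le r$.

**Lemma 1** An $s^2/(3r^2)$-coin can be flipped using at most $304/3$ probes on average.

---
**Algorithm 2** Exact simulation of $N(\nabla f(x),\sigma^2I)$

1. Flip a Poisson$(3r^2/2)$ number of coins from Lemma 1. Let $M$ be the number of heads.
2. Make $2M+1$ new probes $(g_i,y_i)$ and let $y=(y_1,\dots,y_{2M+1})$.
3. Set $w=y/\|y\|$ with probability $1/(1+e^{-2\|y\|})$, and $w=-y/\|y\|$ otherwise.
4. Return $\sigma\sum_iw_ig_i$.
---

**Theorem 2** The following hold for every $d$, $B$ and $\sigma>0$, with $\eta$ small enough and $n_0$ large enough.

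(a) Algorithm 2 is an exact sampler with expected cost at most $3+153\rho^2$. In particular, its expected cost is below four when $\sigma\ge13B$.

(b) There is an exact sampler with expected cost at most $3+2\rho^2+C\rho^{3/2}$, where $C$ is an absolute constant.

**Theorem 3** (a) Fix $B$ and $\sigma$. If an exact sampler in dimension $d$ has worst-case expected cost $\bar K_d$, then $\liminf_{d\to\infty}\bar K_d\ge2\rho^2$.

(b) Suppose that a procedure returns $N(\nabla f(x),\sigma^2I)$ for every linear $f$, with no bound on the gradient. Then, for Lebesgue-almost every gradient, it makes at least $d$ evaluations with probability one.

**Remark 1** An exact sampler is unbiased and has mean squared error $d\sigma^2$. In high dimension, the estimator of Chen (2020) needs about $\rho^2$ replications to guarantee this error under Assumption 2. For large $\rho$, an exactly Gaussian error therefore costs two evaluations for each such replication.

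### 3.3 Simulation with a Fixed Budget

The cost in Theorem 2 is random. For a fixed budget, the answer is governed by the Kummer function

$$\Lambda_{d,m}(t)=\sum_{j\ge0}\frac{(d/2)_j}{(m/2)_j}\frac{(-t^2/2)^j}{j!},$$

where $(a)_j$ is the rising factorial. Let $\Theta_{d,m}$ be the length of the first $m$ coordinates of a uniform unit vector in $\mathbb R^d$. Its square has the Beta$(m/2,(d-m)/2)$ law for $m<d$, and $\mathbb E[\Theta_{d,m}^{2j}]=(m/2)_j/(d/2)_j$ for $m\le d$. Hence

$$\mathbb E\,\Lambda_{d,m}(s\Theta_{d,m})=e^{-s^2/2}\qquad\text{for all }s\ge0.\tag{3}$$

**Theorem 4** Let $d\ge2$ and $1\le m\le d-1$.

(a) If $\Lambda_{d-1,m}>0$ on $[0,\rho]$, some exact sampler uses at most $m+3$ evaluations, at points chosen in advance.

(b) If $\Lambda_{d,m}$ takes a negative value on $[0,\rho]$, no exact sampler uses at most $m+1$ evaluations in every run.

(c) The least budget $k^*$ within which an exact sampler can always stay satisfies

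$$\kappa-9\kappa^{1/3}\le k^*\le\kappa+6,\qquad \kappa=\max_{0\le t\le\rho}\left(2t\sqrt{d-1}-t^2\right).$$

**Remark 2** When $(d-1)t^2<2$, the series for $\Lambda_{d-1,1}(t)$ alternates with decreasing terms, so its sum is positive. Four points chosen in advance, which is the oracle of Chen (2020), therefore suffice when $\sigma\ge B\sqrt{d/2}$. By part (c), any constant budget requires $\sigma$ to be of order at least $B\sqrt d$ for large $d$.

## 4 APPLICATION TO NONCONVEX STOCHASTIC PROGRAMMING

We now minimize $f(x)=\mathbb E[F(x,\xi)]$, which we assume is bounded below.

**Assumption 3** Each $F(\cdot,\xi)$ satisfies Assumption 1 and can be evaluated repeatedly with the same seed. A bound $B(x,\xi)\ge\|\nabla F(x,\xi)\|$ is known once $F(x,\xi)$ has been observed.

A Lipschitz constant provides such a bound. For nonnegative losses one can always take $B(x,\xi)^2=2LF(x,\xi)$.

**Proposition 1** Consider any algorithm that accesses the problem only through responses $\nabla F(x_k,\xi_k)+\sigma_kZ_k$, where the $Z_k$ are fresh standard normal vectors. Under Assumption 3, it can be run from function values with the same joint law of all iterates and outputs. Call $k$ has expected cost at most $3+153\,\mathbb E[B(x_k,\xi_k)^2/\sigma_k^2]$.

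*Proof.* Condition on the past and on $\xi_k$, and apply Theorem 2(a) to $F(\cdot,\xi_k)$. The response has the required conditional law and cost. Induction on $k$ completes the proof. □

As a first example, take the randomized stochastic gradient method of Ghadimi and Lan (2013), with constant $B$. Let $\Delta\ge f(x_1)-\inf f$ and $V=B^2+d\sigma^2$. A step of size $\gamma$ satisfies

$$\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)-\gamma\,\mathbb E\|\nabla f(x_k)\|^2+L\gamma^2V/2.$$

Summing over $n$ steps with $\gamma=\sqrt{2\Delta/(LVn)}$ gives $\mathbb E\|\nabla f(x_R)\|^2\le\sqrt{2L\Delta V/n}$ for a uniform index $R$. With $\sigma=13B$, this recovers the usual $O(d/\varepsilon^2)$ cost of reaching $\mathbb E\|\nabla f(x_R)\|^2\le\varepsilon$.

The gain appears for methods that add Gaussian noise by design. Stochastic gradient Langevin dynamics,

$$x_{k+1}=x_k-\gamma\nabla F(x_k,\xi_k)+\sqrt{2\gamma/\beta}\,Z_k,$$

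corresponds to $\sigma^2=2/(\beta\gamma)$. It can be run exactly with at most $3+77\beta\gamma\,\mathbb E[B^2]$ expected evaluations per step, with no factor of $d$. Results about its iterates, such as those of Raginsky et al. (2017), apply unchanged.

Likewise, the iterates of noisy stochastic gradient descent (Bassily et al. 2014) keep their privacy guarantee, because privacy is a property of their law. This statement does not cover the evaluation count.

## 5 CONCLUSION

Function values can reproduce a Gaussian first-order oracle exactly. For large $B/\sigma$, the optimal dimension-free expected cost is asymptotic to $2B^2/\sigma^2$. At any fixed positive $B/\sigma$, a budget that may never be exceeded must instead grow like $\sqrt d$. Our results count evaluations in exact arithmetic and do not address rounding error.

## A PROOFS

**Proof of Theorem 1.** By (1), $|a_n-f'(x)/\sigma|\le\delta_n/2$. Hence $|a_{n+1}-a_n|\le\delta_n\le1$, and the support of $q_n$ lies in that of $q_{n+1}$. On the support of $q_n$,

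$$\tfrac12(z-a_{n+1})^2-\tfrac12(z-a_n)^2\le(n+3)\delta_n=2^{-n-2}.$$

Also $P(|Z|>n+2)\le e^{-(n+2)^2/2}\le2^{-n-2}$. Therefore

$$\frac{q_{n+1}(z)}{q_n(z)}\ge\frac{1-2^{-n-1}}{1-2^{-n}}\,(1-2^{-n-2})\,e^{-2^{-n-2}}\ge1.\tag{4}$$

So $q_n-q_{n-1}$ is nonnegative and has mass $2^{-n}$. The density of $z$ is

$$q_{n_0}+\sum_{n>n_0}(q_n-q_{n-1})=\lim_nq_n=\phi(\cdot-f'(x)/\sigma).$$

Step 2 needs only $a_{n_0}$ if $N\le n_0$, and only $a_{N-1}$ and $a_N$ otherwise. □

**Proof of Lemma 1.** We use the following theorem of Huber (2016). Given $c>1$ and $\epsilon\in(0,1)$, there is a procedure that turns independent $p$-coins into a $cp$-coin for every $p\le(1-\epsilon)/c$, using at most $9.5c/\epsilon$ flips on average.

Make two probes and declare heads with probability $1-\exp(-(y_1^2+y_2^2)/(6r^2))$. Since $y_1$ and $y_2$ are independent $N(0,s^2)$ variables, this is a $p$-coin with $p=s^2/(s^2+3r^2)\le1/4$. Huber's theorem gives a $2p$-coin from at most 38 such flips on average.

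Draw $N$ with $P(N=n)=2^{-n}$. Flip $2p$-coins until a tail appears or $N$ heads have appeared, and declare heads in the second case. This has probability

$$\sum_{n\ge1}2^{-n}(2p)^n=\frac{p}{1-p}=\frac{s^2}{3r^2}.$$

The expected number of $2p$-coins is $\sum_{i\ge0}p^i\le4/3$. By Wald's identity, the expected number of probes is at most $2\cdot38\cdot4/3$. □

**Proof of Theorem 2.** By (2), it suffices to choose coefficients $w_i$, using only the values $y_i$ and fresh randomness, so that $z=\sum_iw_i\bar g_i\sim N(v,I_{d+1})$. The number $\langle z,v\rangle=\langle w,y\rangle$ is then observable. All probes share $f(x)$, so the expected cost is at most

$$1+(1+2^{-n_0})\,\mathbb E[\text{number of probes}].\tag{5}$$

*Part (a).* The components of the $\bar g_i$ orthogonal to $v$ are independent of all the values $y_i$. Since $\|w\|=1$, the component of $z$ orthogonal to $v$ is standard normal and independent of the parallel coordinate $\pm\|y\|/s$.

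By thinning, $M$ is Poisson$(s^2/2)$. Given $M$, the variable $\|y\|^2/s^2$ is chi-square with $2M+1$ degrees of freedom. This mixture is the law of $(s+Z)^2$. Given $|s+Z|=a$, the sign of $s+Z$ is positive with probability $1/(1+e^{-2as})$, which is the rule in Step 3. Thus the parallel coordinate is $N(s,1)$, and $z\sim N(v,I)$.

The expected number of probes is at most $(3r^2/2)(304/3)+r^2+1=1+153r^2$. The resulting bound in (5) tends to $2+153\rho^2$ as $\eta\to0$ and $n_0\to\infty$.

*Part (b).* Part (a) covers bounded $\rho$, so assume that $r$ exceeds a large absolute constant. Set

$$\epsilon=r^{-1/2},\qquad\tau=(1+3\epsilon)r^2,\qquad\nu=\lceil\tau/(1-\epsilon)\rceil,\qquad m=2\nu+3.$$

We simulate the regions $\langle z,v\rangle>\tau$ and $\langle z,v\rangle\le\tau$ separately.

*Step 1: the tail.* Put $a=\epsilon+\epsilon^2/2$, $b=(1+\epsilon)r^2$ and $\delta=e^{ab-\epsilon\tau}$. Since $ab\le\epsilon(1+2\epsilon)r^2$, we have $\delta\le e^{-r}$.

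With probability $1-\delta$, skip this step. Otherwise draw $z\sim N((1+\epsilon)v,I)$ by part (a), multiplying $r$ and all probe values by $1+\epsilon$. With $T=\langle z,v\rangle$, return $z$ if two independent coins, with probabilities

$$\mathbf 1\{T>\tau\}e^{-\epsilon(T-\tau)}\qquad\text{and}\qquad e^{-a(b-s^2)},$$

both show heads. Because $\phi(z-(1+\epsilon)v)=\phi(z-v)e^{\epsilon T-as^2}$, the step returns $z$ with sub-probability density exactly $\phi(z-v)\mathbf 1\{T>\tau\}$.

The second coin is the event that a Poisson$(ab)$ number of $s^2/b$-coins all show heads. Since $s^2/b\le1-\epsilon/2$, Lemma 1 and Huber's theorem supply each of these with $O(1/\epsilon)$ expected probes. The whole step therefore uses $O(\delta r^2)=O(1)$ probes on average.

If Step 1 returns nothing, it remains to sample $N(v,I)$ conditioned on $\langle z,v\rangle\le\tau$.

*Step 2: a signed kernel.* Let $dw$ be the uniform probability measure on the unit sphere of $\mathbb R^m$. For $y\in\mathbb R^m$, write

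$$T=\langle w,y\rangle,\qquad S=(\|y\|^2-T^2)^{1/2},\qquad\psi(S)=\nu!\,(2/S)^\nu J_\nu(S).$$

We use three standard facts about the Bessel function $J_\nu$ (Watson 1944):

- $\psi$ is the characteristic function of one coordinate of a uniform unit vector in $\mathbb R^{2\nu+2}$;
- $\psi>0$ on $[0,\nu]$;
- $|J_\nu|\le1$.

By the first fact, $e^T\psi(S)$ is the average of $\exp(\langle w,y\rangle+i\langle w',y\rangle)$ over unit vectors $w'\perp w$. Each of these functions of $y$ is harmonic. After averaging over $w$, the result is harmonic and radial, hence constant. So

$$\int e^T\psi(S)\,dw=1\qquad\text{for every }y.\tag{6}$$

Suppose that $\|y\|^2\le\tau^2+\nu^2$. Under $dw$, the density of $T$ is at most $\sqrt m\,S^{2\nu}/\|y\|^{2\nu+1}$, on an interval of length $2\|y\|$. Where $S>\nu$, the number $t=T/\nu$ satisfies $|t|\le1-\epsilon$, and $S/(T^2+S^2)\le1/(\nu(1+t^2))$. Using $|J_\nu|\le1$ and $\nu!\le e\sqrt\nu(\nu/e)^\nu$, we obtain

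$$\int_{S>\nu}e^T|\psi(S)|\,dw\le6m\sup_{|t|\le1-\epsilon}\left(\frac{2e^{t-1}}{1+t^2}\right)^\nu\le6m\,e^{-\nu\epsilon^3/6}=:\omega.\tag{7}$$

For the last inequality, the logarithm of the fraction vanishes at $t=1$, and its derivative is $(1-t)^2/(1+t^2)\ge(1-t)^2/2$ on $[-1,1]$. Since $\nu\epsilon^3\ge\sqrt r$, we have $\omega=O(1/r)$.

*Step 3: rejection.* Define the nonnegative kernel

$$k_y(w)=e^T\psi(S)\,\mathbf 1\{T\le\tau,\ S\le\nu\}.$$

If $\|y\|^2\le\tau^2+\nu^2$, then (6) and (7) give $\int k_y\,dw\le1+\omega$. For larger $\|y\|$, the indicator forces $T<-\tau$, so $k_y\le1$ and the same bound holds.

In each round, make $m$ new probes and accept with probability $\int k_y\,dw/(1+\omega)$. On acceptance, draw $w$ with density proportional to $k_y$ and return $z=\sum_iw_i\bar g_i$. Otherwise start a new round.

For fixed $w$, the vector $z$ is standard normal, $T=\langle z,v\rangle$, and $S\sim s\chi_{m-1}$ is independent of $z$. By Fubini's theorem, one round returns $z$ with sub-probability density

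$$\frac{c_s}{1+\omega}\,\phi(z-v)\,\mathbf 1\{\langle z,v\rangle\le\tau\},\qquad c_s=e^{s^2/2}\,\mathbb E[\psi(S)\mathbf 1\{S\le\nu\}].$$

The factor $c_s$ does not depend on $z$, so the accepted vector has exactly the required conditional law.

*Step 4: cost.* We also have $c_s=\mathbb E\int_{S\le\nu}e^T\psi(S)\,dw$. By (6), (7) and $\tau^2+\nu^2\ge2\nu\tau$,

$$c_s\ge(1-\omega)\,P\big(\chi_m^2\le(m-3)(1+3\epsilon)\big)=1-O(1/r),$$

where the last step is Chebyshev's inequality. The same inequality gives $P(s^2+sZ>\tau)\le1/(9r)$. A round therefore accepts with probability $1-O(1/r)$.

The expected number of probes is $m(1+O(1/r))+O(1)=2r^2+O(r^{3/2})$. Now apply (5). □

**Linear measurements.** In the remaining proofs we scale so that $\sigma=1$, and $v$ denotes $\nabla f(x)\in\mathbb R^d$. For $f=\langle v,\cdot\rangle$, each evaluation reveals a linear form in $v$. By Gram–Schmidt, we may discard redundant evaluations and take the measured directions to be orthonormal.

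If $v$ has a rotation-invariant law, its unmeasured component remains conditionally rotation invariant after each measurement. By induction, the answers have the law of the successive coordinates of $v$ and are independent of the procedure's internal randomness. When a procedure stops early, we extend its list of directions arbitrarily.

**Proof of Theorem 3.** *Part (a).* Fix distinct $a,a'\in(0,\rho^2)$, and compare the priors $v\sim N(0,aI/d)$ and $v\sim N(0,a'I/d)$. Each measurement contributes Kullback–Leibler divergence

$$D=\tfrac12\big(a/a'-1-\log(a/a')\big).$$

After the sampler returns $G$, make one more measurement to learn $T=\langle G,v\rangle$. Set $T=0$ if the sampler never returns, which can have positive probability only when $\|v\|>\rho$.

The number $N'\le d$ of nonredundant measurements is a stopping time. Under the first prior,

$$\mathbb E[N']\le\bar K_d+1+d\,P(\|v\|>\rho)=\bar K_d+1+o(1).$$

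By Wald's identity and data processing, the divergence between the two laws of $T$ is at most $D\,\mathbb E[N']$.

Given $v$ with $\|v\|\le\rho$, exactness gives $T\sim N(\|v\|^2,\|v\|^2)$. As $d\to\infty$, the two laws of $T$ therefore converge weakly to $N(a,a)$ and $N(a',a')$. The divergence between these limits is $D+(a-a')^2/(2a')$. Lower semicontinuity of the divergence yields

$$\liminf_{d\to\infty}\bar K_d\ge\frac{(a-a')^2}{2a'D}.$$

The right side tends to $2a$ as $a'\to a$. Finally, let $a\uparrow\rho^2$.

*Part (b).* Let $P_a$ denote probability under the prior $v\sim N(0,aI)$. Let $A_t$ be the event that the procedure stops within $d-1$ evaluations with $\|G\|\le t$. Comparing the densities of $d-1$ measurements gives $P_a(A_t)\ge a^{-(d-1)/2}P_1(A_t)$ for $a\ge1$.

Exactness gives $G\sim N(0,(a+1)I)$, so $P_a(A_t)=O(a^{-d/2})$. Letting $a\to\infty$ shows that $P_1(A_t)=0$ for every $t$. □

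**Proof of Theorem 4.** *Part (a).* Let $Q$ be a uniformly random $d\times(m+1)$ matrix with orthonormal columns, and let $y=Q^Tv$. Let $\mu$ be the rotation-invariant law on $\mathbb R^{m+1}$ under which $\|w\|\sim\chi_d$. With $\hat w=w/\|w\|$, define

$$p_y(w)=\exp\left(\langle w,y\rangle-\tfrac12\langle\hat w,y\rangle^2\right)\Lambda_{d-1,m}(S),\qquad S^2=\|y\|^2-\langle\hat w,y\rangle^2.$$

If $w\sim\mu$ is independent of $Q$, then $z=Qw\sim N(0,I_d)$. Given $z$, the space $\operatorname{range}(Q)\cap z^\perp$ is a uniform $m$-dimensional subspace of $z^\perp$, and $S$ is the length of the projection of $v$ onto it. By (3), for every $v$,

$$\mathbb E[p_y(w)\mid z]=e^{\langle z,v\rangle-\|v\|^2/2}.\tag{8}$$

The function $H(y)=\int p_y\,d\mu$ is entire and radial, so it is a power series in $\|y\|^2$. By (8), $\mathbb E[H(Q^Tv)]=1$ for all $v$. Comparing coefficients gives $H\equiv1$.

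Choose $\rho'>\rho$ with $\Lambda_{d-1,m}>0$ on $[0,\rho']$. For $\|y\|\le\rho'$, the function $p_y$ is then a positive probability density with respect to $\mu$. By (8), drawing $w$ from $p_y$ and returning $Qw$ produces $N(v,I)$.

It remains to make this draw from function values. On the ball $\|y\|\le\rho'$, the function $\log p_y(w)$ is Lipschitz in $y$ with constant $C_0+\|w\|$, where $C_0$ depends only on $d,m,\rho'$. Since $p_0=1$, the densities $p_y$ have a common integrable majorant. We can therefore choose $t_n\uparrow\infty$ so that every $p_y$ gives mass at most $2^{-n-2}$ to $\{\|w\|>t_n\}$. Choose $\delta_n\downarrow0$ with

$$\delta_n\le\rho'-\rho,\qquad 2\delta_n(C_0+t_n)\le2^{-n-2}.$$

Define vectors $y^1,y^2,\dots$ of forward differences along the columns of $Q$. At stage 1 all coordinates are computed. At each later stage one coordinate is recomputed, in cyclic order. Using (1), give a coordinate computed at stage $n$ the accuracy $\delta_{n+m+1}/\sqrt{m+1}$. Then $\|y^n-y\|\le\delta_n$ for all $n$.

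Let $q_0=0$, and let $q_n$ be $1-2^{-n}$ times the density $p_{y^n}$ conditioned on $\|w\|\le t_n$. Inequality (4) holds for these functions, so $q_n\uparrow p_y$.

Draw $N$ with $P(N=n)=2^{-n}$, and then draw $w$ from $2^N(q_N-q_{N-1})$. This $w$ has density $p_y$. It requires only $y^N$ and, if $N>1$, $y^{N-1}$. Together these involve $f(x)$ and at most $m+2$ other values, at points determined by $Q$ and $N$.

*Part (b).* Suppose that an exact sampler uses at most $m+1$ evaluations. Take $f=\langle v,\cdot\rangle+b$, with $v$ uniform on the sphere of radius $s\le\rho$ and $b$ uniform on $[-A,A]$.

Let $z_1$ be the first evaluation point. Replacing $b$ by $b-\langle v,z_1\rangle$ changes the joint law by at most $\mathbb E\min\{1,\rho\|z_1\|/A\}$ in total variation. This tends to zero as $A\to\infty$, uniformly in $s$.

After the replacement, the first value is independent of $v$, and the others amount to $m$ linear measurements. The vector of answers has uniform direction, and its length has the law of $s\Theta_{d,m}$. As a function of $s$, the probability of any output event therefore belongs to the cone

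$$\mathcal C=\{s\mapsto\mathbb E\,\pi(s\Theta_{d,m}):\ \pi\ge0\text{ bounded and measurable}\}.$$

By exactness, $s\mapsto P(\|se_1+Z\|\le t)/P(\|Z\|\le t)$ lies in the uniform closure of $\mathcal C$ on $[0,\rho]$. Letting $t\to0$ shows that $e^{-s^2/2}$ does too.

Let $\alpha=(d-m)/2$, and let $I^\alpha g(u)=\Gamma(\alpha)^{-1}\int_0^u(u-t)^{\alpha-1}g(t)\,dt$ be the fractional integral. If $h(s)=\mathbb E\,\pi(s\Theta_{d,m})$, the beta density gives

$$u^{d/2-1}h(\sqrt u)=c\,I^\alpha\big[u^{m/2-1}\pi(\sqrt u)\big]$$

with a constant $c>0$. Since $I^\alpha I^\alpha=I^{d-m}$, we have, in the sense of distributions on $(0,\rho^2)$,

$$\partial_u^{\,d-m}I^\alpha\big[u^{d/2-1}h(\sqrt u)\big]=c\,u^{m/2-1}\pi(\sqrt u).$$

The left side is continuous under uniform convergence of $h$. It is therefore a nonnegative distribution for every $h$ in the closure of $\mathcal C$. For $h(s)=e^{-s^2/2}$, identity (3) shows that it equals $c\,u^{m/2-1}\Lambda_{d,m}(\sqrt u)$. Hence $\Lambda_{d,m}\ge0$ on $[0,\rho]$.

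*Part (c).* Kummer's equation for $\Lambda=\Lambda_{d,m}$ reads

$$\Lambda''+\left(\frac{m-1}{t}+t\right)\Lambda'+d\Lambda=0.$$

Let $m\ge2$, put $t=e^\theta$, and define $Y(\theta)=t^{(m-2)/2}e^{t^2/4}\Lambda(t)$. Then $Y''+WY=0$, where

$$4W=\big(2t\sqrt{d-1}-t^2-(m-2)\big)\big(2t\sqrt{d-1}+t^2+m-2\big).\tag{9}$$

As $\theta\to-\infty$, the function $Y$ is positive and $Y'\to0$.

For the upper bound, suppose that $m\ge\kappa+2$. Then $W\le0$ for $t\le\rho$, and this remains true with $d-1$ in place of $d$. While $Y$ is positive, it is convex and nondecreasing, so it cannot reach zero. Thus $\Lambda_{d-1,m}>0$ on $[0,\rho]$. Also $\Lambda_{d-1,d-1}(t)=e^{-t^2/2}>0$. Part (a) with $m=\min\{d-1,\lceil\kappa\rceil+2\}$ gives $k^*\le\kappa+6$.

For the lower bound, we may assume $\kappa>27$, since otherwise the claim is trivial. We may also assume $\rho\le\sqrt{d-1}$, since reducing $\rho$ to this value leaves $\kappa$ unchanged and cannot increase $k^*$. Set

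$$\delta=4.5\,\kappa^{-2/3}<\tfrac12,\qquad m=\lfloor(1-2\delta)\kappa\rfloor+2.$$

Since $\kappa\le d-1$, we have $2\le m\le d-1$. For $\rho e^{-\delta}\le t\le\rho$, concavity gives $2t\sqrt{d-1}-t^2\ge(1-\delta)\kappa$. By (9),

$$W\ge\delta\kappa^2/8>\pi^2/\delta^2$$

on a $\theta$-interval of length $\delta$. By Sturm's comparison theorem, $Y$ has a zero inside this interval. Zeros of a nontrivial solution are simple, so $\Lambda_{d,m}$ changes sign in $(0,\rho)$. Part (b) gives $k^*>m+1\ge\kappa-9\kappa^{1/3}$. □
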